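# Charge-Neutral Cells for the Zeros of Spectrograms with Hermite Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

With the Hermite window of order $n\ge1$, the zeros of the spectrogram of complex white noise carry charges $\pm1$, and the mean charge per unit area does not depend on $n$. We ask whether this balance holds locally in each realization. We first show that the critical points of the sum of the spectrograms of orders $0,\dots,n$ are exactly the zeros of orders $n$ and $n+1$. This yields a potential whose gradient is parallel to the reassignment field. Almost surely, its flow cuts the plane, up to a null set, into bounded cells, one per positive zero. Each cell is exactly neutral once its area and its shares of negative zeros are counted.

For the Gaussian window, Nazarov, Sodin and Volberg found the tail exponents $1$, $8/5$ and $4$ for the diameter of a cell, the distance from a point to its zero, and the size of the core of a cell. For every $n\ge1$ we prove that all three exponents equal $1$, the core being defined by discarding a small enough area. The first two tails are $\exp(-\Theta(R\log^{3/2}R))$. So is the third for odd $n$. For even $n$ we only place its power of the logarithm between $3/2$ and $3$.

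## 1. Introduction

Flandrin [11] proposed to locate a signal in noise from the zeros of its spectrogram. For white noise and a Gaussian window, these are the zeros of the Gaussian entire function [5]. Their regularity has a geometric explanation, suggested by Sodin and Tsirelson [16] and established by Nazarov, Sodin and Volberg [13]: if each point descends the gradient of the log-spectrogram, all zeros attract the same area. Three exponents govern these basins.

- The diameter of a basin exceeds $R$ with probability $\exp(-\Theta(R\log^{3/2}R))$.
- A given point lies farther than $R$ from its zero with probability $\exp(-\Theta(R^{8/5}))$.
- A fixed amount of the area of a basin lies that far with probability $\exp(-\Theta(R^4))$.

In signal processing, the same flow run uphill is called differential reassignment [7].

Multitaper methods also use Hermite windows of higher order [17]. The zeros then have a charge, whose mean density is the same for all windows [12] and whose fluctuations are small [10, 12]. Abreu and Shirai [2] studied correlations between orders. Bellourak, Meignen, Polisano and Nahon [6] computed the correlations between charges at a fixed order. They also identify the negative and positive zeros of order $1$ with the maxima and saddles of the Gaussian spectrogram (see also [1, 12]), and note that the argument stops there because holomorphy is lost. The same loss blocks the construction of [13]. For $n\ge1$ the log-spectrogram no longer has constant Laplacian off the zeros, and it has local minima that are not zeros.

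We ask whether each positive zero nevertheless owns a region of the plane, together with parts of nearby negative zeros, that cancels its charge exactly. We show that it does, after extending the correspondence between zeros and critical points to every order by means of multitaper spectrograms. We then estimate the size of these cells. Their diameter behaves as in the Gaussian case, but the exponents $8/5$ and $4$ both drop to $1$. The reason is that a Hermite spectrogram can nearly vanish along a curve, and such a curve carries area over a long distance in bounded time. To our knowledge, cells of this kind have been studied only for the Gaussian window.

Section 2 fixes the notation. Section 3 relates zeros to critical points, Section 4 constructs the cells, and Section 5 estimates their size. The longer proofs are in the appendix.

## 2. Background

We write $z=x+iy$ and identify vectors with complex numbers, so that $\nabla=2\bar\partial$. The area of a set $A$ is $|A|$, and $D(z,r)$ is the open disc. Positive constants $c,C$ may depend on $n$.

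### 2.1 Hermite spectrograms and the Bargmann transform

For an entire function $F$, define $X_k=X_k[F]$ by
$$T_zF(w):=F(z+w)e^{-\bar zw-|z|^2/2}=\sum_{k\ge0}X_k(z)\frac{w^k}{\sqrt{k!}},\tag{1}$$
and put $X_k=0$ for $k<0$. Let $F(z)=\mathcal Bf(z/\sqrt\pi)$, where $\mathcal B$ is the Bargmann transform. The short-time Fourier transform of $f$ with the Hermite window $h_k$, evaluated at $\bar z/\sqrt\pi$, is then $e^{ixy}X_k(z)$ [2, 6]. So $|X_k|^2$ is the spectrogram of order $k$.

Differentiating (1) gives
$$\partial X_k=\sqrt{k+1}\,X_{k+1}+\tfrac{\bar z}2X_k,\qquad \bar\partial X_k=-\sqrt k\,X_{k-1}-\tfrac z2X_k,\tag{2}$$
and therefore
$$\partial(X_j\overline{X_k})=\sqrt{j+1}\,X_{j+1}\overline{X_k}-\sqrt k\,X_j\overline{X_{k-1}}.\tag{3}$$
Since $|T_zF(w)|=e^{|w|^2/2}|X_0(z+w)|$, Cauchy's inequalities give
$$|X_k(z)|^2\le C_k\int_{D(z,1)}|X_0|^2.\tag{4}$$
The Fock space has squared norm $\|F\|^2=\pi^{-1}\int|X_0|^2$, and each $T_z$ is unitary on it.

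### 2.2 White noise and its charged zeros

Put
$$J_n=(n+1)|X_{n+1}|^2-n|X_{n-1}|^2 .$$
By (2), at a zero of $X_n$ this is the Jacobian of $X_n$. The zero is *nondegenerate* if $J_n\neq0$, and its *charge* is the sign of $J_n$.

White noise corresponds to $F=\sum\xi_kz^k/\sqrt{k!}$ with independent standard complex Gaussians $\xi_k$. Then $T_zF$ has the law of $F$, and the field $(|X_k|)_{k\ge0}$ is stationary and isotropic. Almost surely all zeros are nondegenerate [2, Proposition 4.8]. The intensities of positive and negative zeros are [6, 12]
$$\rho_n^+=\frac{(n+1)^2}{\pi(2n+1)},\qquad\rho_n^-=\frac{n^2}{\pi(2n+1)},\qquad\rho_n^+-\rho_n^-=\frac1\pi.\tag{5}$$

### 2.3 The reassignment field

Reassignment [3] moves a point to the group delay and instantaneous frequency computed there. In our coordinates it sends $z$ to $z+\frac12E_n(z)$, where
$$E_n=-z-i\nabla\arg X_n=\sqrt{n+1}\;\overline{X_{n+1}/X_n}+\sqrt n\,X_{n-1}/X_n .\tag{6}$$
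The second expression follows from (2). The first shows that $\operatorname{div}E_n=-2$ off the zeros. For $n=0$ one has $E_0=\nabla\log|X_0|$, the field of [7, 13].

## 3. Zeros as critical points of multitaper spectrograms

### 3.1 Maxima, saddles and minima

Let $S_n=\sum_{k=0}^n|X_k|^2$, with $S_{-1}=0$. Its derivative telescopes, as in the Christoffel–Darboux formula and in Clowes' optimality condition for Laguerre expansions [9].

**Proposition 3.1.** *For every entire $F$ and $n\ge0$,*
$$\partial S_n=\sqrt{n+1}\,X_{n+1}\overline{X_n}.\tag{7}$$
*Thus the critical points of $S_n$ are the zeros of $X_n$ and of $X_{n+1}$. At a nondegenerate zero of one of these functions where the other does not vanish, the critical point is nondegenerate and has the following type.*

| | positive | negative |
|---|---|---|
| zero of $X_n$ | minimum | saddle |
| zero of $X_{n+1}$ | saddle | maximum |

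*Proof.* Summing (3) over $j=k\le n$ gives (7). Applying (3) and its conjugate again,
$$\bar\partial\partial S_n=(n+1)\big(|X_{n+1}|^2-|X_n|^2\big),$$
$$\partial^2S_n=\sqrt{n+1}\,\big(\sqrt{n+2}\,X_{n+2}\overline{X_n}-\sqrt n\,X_{n+1}\overline{X_{n-1}}\big).$$
The Hessian has trace $4\bar\partial\partial S_n$ and determinant $4\big((\bar\partial\partial S_n)^2-|\partial^2S_n|^2\big)$. Where $X_n=0$, the trace is positive and the determinant is $4(n+1)|X_{n+1}|^2J_n$. Where $X_{n+1}=0$, the trace is negative and the determinant is $-4(n+1)|X_n|^2J_{n+1}$. ∎

For white noise, $X_n$ and $X_{n+1}$ almost surely have no common zero, because a $C^1$ field from $\mathbb R^2$ to $\mathbb R^4$ with bounded one-point densities almost surely omits $0$ [4, Proposition 6.11]. By (5), the maxima and minima of $S_n$ therefore have intensities
$$\frac{(n+1)^2}{\pi(2n+3)}\qquad\text{and}\qquad\frac{(n+1)^2}{\pi(2n+1)},$$
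and the intensity of saddles is their sum.

### 3.2 A potential for the reassignment field

For $n\ge1$, a zero of $X_n$ as above is a saddle of one of $S_{n-1},S_n$ and an extremum of the other. Consider their sum
$$\Psi_n=S_{n-1}+S_n .$$

**Proposition 3.2.** *For every entire $F$, off the zeros of $X_n$,*
$$\nabla\Psi_n=2|X_n|^2E_n .\tag{8}$$
*Each zero of $X_n$ is a critical point of $\Psi_n$ with Hessian $2J_n\,\mathrm{Id}$. If all zeros are nondegenerate, the local minima of $\Psi_n$ are exactly the positive zeros.*

*Proof.* By (7),
$$\partial\Psi_n=\sqrt{n+1}\,X_{n+1}\overline{X_n}+\sqrt n\,X_n\overline{X_{n-1}}.\tag{9}$$
Conjugating and comparing with (6) gives (8). The second derivatives computed above give
$$\bar\partial\partial\Psi_n=J_n-|X_n|^2,$$
$$\partial^2\Psi_n=\sqrt{(n+1)(n+2)}\,X_{n+2}\overline{X_n}-\sqrt{n(n-1)}\,X_n\overline{X_{n-2}},$$
which determines the Hessian at a zero. At any other critical point, (9) forces $J_n=0$. Then $\Delta\Psi_n=-4|X_n|^2<0$, so the point is not a minimum. ∎

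**Remark 3.1.** Among Schwartz windows, only multiples of Hermite functions have a potential as in (8) for every signal. For the window $\sum c_kh_k$, put $Y=\sum\bar c_kX_k$. By (3), the curl of $|Y|^2(-z-i\nabla\arg Y)$ is $4\operatorname{Im}\big(\bar Y\sum k\bar c_kX_k\big)$. Suppose $c_jc_k\ne0$ with $j\ne k$. Choose a signal in the span of $h_j,h_k$ with $\bar c_jX_j(0)=1$ and $\bar c_kX_k(0)=i$. The curl at $0$ is then $4(k-j)\neq0$.

## 4. Charge-neutral cells

A *line* is the image of a nonconstant maximal solution of $\dot z=E_n(z)$. By (8), the lines are the gradient curves of $\Psi_n$.

### 4.1 The flow near a zero

**Lemma 4.1.** *Let $a$ be a nondegenerate zero of $X_n$ of charge $q$. The maximal solutions of $\dot z=qE_n(z)$ that tend to $a$ as $t\downarrow0$ form a family*
$$\gamma_a(\varphi,t),\qquad\varphi\in\mathbb R/2\pi\mathbb Z,\quad0<t<\tau_a(\varphi)\le\infty,$$
*where $\varphi$ is the limit of $\arg X_n$ as $t\downarrow0$. The map $\gamma_a$ is a diffeomorphism onto an open set containing a punctured neighbourhood of $a$. Its Jacobian has modulus $e^{-2qt}$.*

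See Appendix 7.1 for the proof.

**Definition 4.1.** The *cell* $B(a)$ of a positive zero $a$ consists of $a$ and the image of $\gamma_a$. Equivalently, it is the basin of $a$ under the gradient descent of $\Psi_n$. The *share* of a negative zero $b$ in $B(a)$ is
$$\alpha(a,b)=\frac1{2\pi}\operatorname{Leb}\{\varphi:\gamma_b(\varphi,\cdot)\text{ ends at }a\}.$$

### 4.2 Long lines

**Proposition 4.1.** *For white noise, $n\ge1$ and large $R$, the probability that a line of diameter greater than $R$ meets $D(0,2R)$ is at most $\exp(-cR\log^{3/2}R)$.*

This is proved in Appendix 7.2. For $n=0$ it is the long gradient curve theorem of [13]. We borrow from that paper the idea of testing the gradient at many close points, whose covariance determinant is bounded below.

### 4.3 The partition

**Theorem 4.1.** *For white noise and $n\ge1$, almost surely the cells are disjoint bounded open sets that cover the plane up to a null set. Moreover, for every positive zero $a$ and every negative zero $b$,*
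$$\frac{|B(a)|}{\pi}+\sum_{b'}\alpha(a,b')=1,\qquad\sum_{a'}\alpha(a',b)=1 .$$

Thus the identity $\rho_n^+=1/\pi+\rho_n^-$ holds cell by cell. The proof rests on Liouville's formula, which is also used for gravitational allocation in [8].

*Proof.* By Proposition 4.1 and the Borel–Cantelli lemma, almost surely the lines meeting any bounded set have bounded union. The cells are therefore bounded. They are open by Lemma 4.1, and disjoint by uniqueness of solutions.

A solution with finite lifetime is bounded and leaves every compact set free of zeros, so it converges to a zero. By Proposition 3.2, that zero is positive for $\dot z=-E_n$ and negative for $\dot z=E_n$.

Let $\mathcal N$ be the set of points from which $\dot z=-E_n$ has a solution for all $t>0$. For a disc $D$, the time-$t$ map multiplies the area of $\mathcal N\cap D$ by $e^{2t}$ and keeps it in a fixed bounded set. Hence $|\mathcal N|=0$, and the cells cover almost all of the plane. If $\tau_b(\varphi)=\infty$, then $\gamma_b(\varphi,\cdot)$ lies in $\mathcal N$. By Lemma 4.1 these $\varphi$ form a null set, which gives the second identity.

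On the union of the lines joining $a$ to $b$, the map $\gamma_b^{-1}\circ\gamma_a$ has the form $(\varphi,t)\mapsto(\varphi'(\varphi),\tau_a(\varphi)-t)$. Comparing Jacobians,
$$\Big|\frac{d\varphi'}{d\varphi}\Big|=\frac{e^{-2t}}{e^{2(\tau_a-t)}}=e^{-2\tau_a}.$$
Integrating and summing over $b$ gives $2\pi\sum_b\alpha(a,b)=\int_0^{2\pi}e^{-2\tau_a}d\varphi$. Consequently
$$|B(a)|=\int_0^{2\pi}\!\!\int_0^{\tau_a}e^{-2t}\,dt\,d\varphi=\pi-\pi\sum_b\alpha(a,b).\qquad∎$$

## 5. Size of the cells

### 5.1 The three tails

Let $B_z$ be the cell containing $z$, and $a_z$ its positive zero. By stationarity and Theorem 4.1, both exist almost surely for each fixed $z$.

**Theorem 5.1.** *For white noise and each $n\ge1$, there are $c,C,\varepsilon_n>0$ such that the following hold for all large $R$.*

*(i) The distance to the zero and the diameter satisfy*
$$e^{-CR\log^{3/2}R}\le\mathbb P(|a_0|>R)\le\mathbb P(\operatorname{diam}B_0>R)\le e^{-cR\log^{3/2}R}.$$

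*(ii) For $0<\varepsilon\le\varepsilon_n$,*
$$e^{-cR\log^{3/2}R}\ \ge\ \mathbb P\big(|B_0\setminus D(a_0,R)|\ge\varepsilon\big)\ \ge\ \begin{cases}e^{-CR\log^{3/2}R},&n\text{ odd},\\ e^{-CR\log^{3}R},&n\text{ even}.\end{cases}$$

For $n=0$, by contrast, $\mathbb P(|a_0|>R)=e^{-\Theta(R^{8/5})}$ and the probability in (ii) is $e^{-\Theta(R^4)}$ [13, Theorems 1.5 and 1.6].

### 5.2 Forcing the noise along a strip

For the lower bounds we make the noise resemble a model signal on the rectangle $\Pi_R=\{|x|\le3R,\ |y|\le\frac12\}$.

Let $\mathrm{He}_n$ be the Hermite polynomials with generating function $e^{su-u^2/2}$, and put $H(s)=\mathrm{He}_n(s)e^{-s^2/4}$. If $F=e^{z^2/2}r(z)$, then (1) gives $X_n=i^n(n!)^{-1/2}e^{ixy}V[r]$, where
$$V[r]=e^{-y^2}\sum_{k=0}^n\frac{\mathrm{He}_n^{(k)}(2y)}{k!}(-i\partial)^kr.\tag{10}$$
In particular, a pure tone of complex frequency $\nu$ gives
$$V[e^{i\nu z}]=e^{\nu^2/4}e^{i\nu x}H(2y+\nu).\tag{11}$$
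In terms of $V=V[r]$, the equation $\dot z=E_n$ reads
$$\dot x=\partial_y\arg V,\qquad\dot y=-2y-\partial_x\arg V,\qquad\text{so that}\qquad\frac d{dt}\arg V=-2y\dot x .\tag{12}$$
Multiplying $F$ by a nonzero constant does not change the flow.

**Lemma 5.1.** *Let $R$ be large and $\log R\le\Lambda\le R$. Let $r=\sum d_je^{i\nu_jz}$ be a finite sum with $|\operatorname{Im}\nu_j|\le1/R$ and $\sum|d_je^{\nu_j^2/2}|\le e^\Lambda$. For white noise $F$, put $V=V[e^{\Lambda-z^2/2}F]$. Then, with probability at least $\exp(-CR\Lambda^{3/2})$,*
$$\|V-V[r]\|_{C^1(\Pi_R)}\le CR^{-9}.$$

The proof is in Appendix 7.3.

### 5.3 Transport along a nodal line

The first model vanishes on a curve. The normal derivative must stay in a half-plane once its phase is corrected according to (12).

**Lemma 5.2.** *For each $n\ge1$ there are $\lambda>0$, $0\le\delta\le\frac12$ and a $2\pi/\lambda$-periodic function $p$, holomorphic in $|y|<1$, such that $V[p]$ vanishes on the curve $y=\eta(x):=\frac\delta2\sin\lambda x$ and*
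$$N(x):=\partial_yV[p](x,\eta(x))\,\exp\Big(2i\int_0^x\eta\Big)$$
*has positive real part for all $x$. For odd $n$, one can take $\delta=0$ and $p$ constant.*

A slow modulation of $p$ replaces this curve by a channel of width of order $1/R$, in which the speed is of order $R$.

**Proposition 5.1.** *Let $n\ge1$. There is $\varepsilon_n>0$ such that, for large $R$, the following event has probability at least $e^{-CR\log^{3/2}R}$ for odd $n$ and at least $e^{-CR\log^3R}$ for even $n$: some cell $B(a)$ contains a subset of $\Pi_R$ of area $\varepsilon_n$ at distance greater than $R$ from $a$.*

For even $n$, a slower channel made of five tones gives the sharp order in Theorem 5.1(i).

**Proposition 5.2.** *Let $n\ge2$ be even and $R$ large. With probability at least $e^{-CR\log^{3/2}R}$, the set $\{z\in\Pi_R:|z-a_z|>R\}$ has area at least $e^{-CR}$.*

These three statements are proved in Appendices 7.4–7.6.

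### 5.4 Proof of Theorem 5.1

The events $|a_0|>R$ and $|B_0\setminus D(a_0,R)|\ge\varepsilon$ each imply $\operatorname{diam}B_0>R$. Suppose that $\operatorname{diam}B_0>2R$. If $|a_0|>R$, the line through $0$ has diameter greater than $R$. Otherwise some line issuing from $a_0$ has diameter greater than $R$, and it meets $D(0,2R)$. Proposition 4.1 thus gives all the upper bounds.

By stationarity and Fubini's theorem,
$$|\Pi_R|\;\mathbb P(|a_0|>R)=\mathbb E\,\big|\{z\in\Pi_R:|z-a_z|>R\}\big|,$$
and the same identity holds for the event in (ii). Proposition 5.1 now gives the lower bound in (ii), and the one in (i) for odd $n$. Proposition 5.2 gives the one in (i) for even $n$. ∎

## 6. Conclusion

Charged zeros of every order are critical points of multitaper spectrograms, and for white noise the reassignment flow groups them into exactly neutral cells. As soon as $n\ge1$, the three exponents of the Gaussian partition coincide.

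We have not determined the power of the logarithm in Theorem 5.1(ii) for even $n$, nor treated $\varepsilon>\varepsilon_n$. It also remains open whether the cells are bounded for other windows, where the potential (8) is not available.

## 7. Appendix

### 7.1 Proof of Lemma 4.1

Put $Y=e^{-i\operatorname{Im}(z\bar a)}X_n$, so that $E_n=-(z-a)-i\nabla\arg Y$. Near $a$, use $Y=\varrho e^{i\vartheta}$ as a coordinate, and let $J$ be the Jacobian of $Y$.

The field $-i\nabla\vartheta$ fixes $\vartheta$ and moves $\varrho$ at speed $J/\varrho$. The field $-(z-a)$ vanishes at $a$, so it has the form $\varrho f_1\partial_\varrho+f_2\partial_\vartheta$ with $f_1,f_2$ smooth in $(\varrho,\vartheta)$ up to $\varrho=0$. Along $qE_n$ we thus have
$$\varrho\dot\varrho=|J|+q\varrho^2f_1,\qquad\dot\vartheta=qf_2 .$$
With $\varrho$ as the independent variable, this system is smooth at $\varrho=0$. Its solutions with initial values $(\vartheta,t)=(\varphi,0)$ foliate a punctured neighbourhood of $a$. They satisfy
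$$\vartheta=\varphi+O(\varrho^2),\qquad t=\frac{\varrho^2}{2|J(a)|}+O(\varrho^3),$$
and these expansions may be differentiated.

The area element is $\varrho\,d\varrho\,d\vartheta/|J|$. Hence the modulus of the Jacobian of $\gamma_a$ tends to $1$ as $t\to0$. Since $\operatorname{div}(qE_n)=-2q$, Liouville's formula shows that it equals $e^{-2qt}$. Uniqueness of solutions makes $\gamma_a$ injective. ∎

### 7.2 Proof of Proposition 4.1

**Lemma 7.1.** *Let $L\ge1$ be an integer. Suppose that for all $i$ and $r\ge0$, at most $5Lr$ of the points $z_1,\dots,z_K$ with index other than $i$ lie within distance $r$ of $z_i$. Then, for white noise, the vector $(X_k(z_i))_{i\le K,\ 0\le k\le n+1}$ has a density bounded by $e^{CL^2K}$.*

*Proof.* Order the coordinates lexicographically by $(i,k)$. It suffices to show that each has conditional variance at least $e^{-CL^2}$ given the preceding ones.

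The covariance matrix is the Gram matrix of the functionals $G\mapsto X_k[G](z_i)$ on the Fock space. So the conditional variance is at least $|X_k[G](z_i)|^2/\|G\|^2$ for any nonzero $G$ annihilated by the preceding functionals. Using $T_{z_i}$, we may assume $z_i=0$.

List the other points as $w_1,w_2,\dots$ by increasing modulus, so that $|w_j|\ge j/(5L)$. Put $j_0=100(n+2)L^2$ and
$$P(z)=\prod_{j\le j_0}\Big(1-\frac z{w_j}\Big)\prod_{j>j_0}\Big(1-\frac z{w_j}\Big)e^{z/w_j},\qquad G=z^kP^{n+2}.$$
The preceding functionals annihilate $G$, and $X_k[G](0)=\sqrt{k!}$.

Let $s=5L|z|$. We have $1+s/j\le(j_0/j)(1+s/j_0)$ for $j\le j_0$, and $|(1-w)e^w|\le e^{|w|^2/2}$ for all $w$. Hence
$$\log|P(z)|\le j_0+s+\frac{s^2}{2j_0}.$$
It follows that $|G(z)|\le|z|^ke^{|z|^2/4+CL^2}$, so $\|G\|^2\le e^{CL^2}$. ∎

We now prove the proposition. Set
$$\beta=\frac1{8(2n+3)},\qquad m=\lfloor R/100\rfloor,\qquad L=\lfloor c_0\sqrt{\log R}\rfloor,$$
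with $c_0$ so small that the factor $e^{CL^2}$ of Lemma 7.1 is at most $R^{1/8}$.

A line as in the statement contains a compact arc $\Gamma\subset D(0,3R)$ of diameter at least $R/2$. By isotropy, at the cost of a factor $2$, we may assume that its horizontal projection has length at least $R/3$. Choose $3m$ points $q_j\in8\mathbb Z+i\mathbb Z$, with distinct real parts, each within $1/2$ of $\Gamma$. Then $\Gamma$ contains disjoint arcs $\Gamma_j$ that lie in and cross the annuli $1\le|z-q_j|\le2$. There are at most $R^{3m}$ possibilities for any $m$ of these points.

Call $q_j$ *bad* if $|X_k|>R^\beta$ somewhere in $D(q_j,3)$ for some $k\le n+2$, and *good* otherwise.

**Case 1: at least $m$ points are bad.** Fix $m$ such points, and let $\Omega$ be the disjoint union of the discs $D(q_j,4)$. By (4), $\int_\Omega|X_0|^2\ge cmR^{2\beta}$.

For fixed $\Omega$, the variable $\pi^{-1}\int_\Omega|X_0|^2$ has the law of $\sum\lambda_i|\xi_i|^2$, where $0\le\lambda_i\le1$ and $\sum\lambda_i=|\Omega|/\pi=16m$. Its exponential moment of order $1/2$ is $\prod(1-\lambda_i/2)^{-1}\le e^{16m}$. So this case has probability at most $R^{3m}\exp(16m-cmR^{2\beta})$, which is smaller than required.

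**Case 2: at least $2m$ points are good.** On a good disc, $\Psi_n$ and its Hessian are $O(R^{2\beta})$. Since $\Psi_n$ is strictly monotone on $\Gamma$, the good arcs have disjoint images in $[0,CR^{2\beta}]$. The length of each image is $\int_{\Gamma_j}|\nabla\Psi_n|\,ds$. Hence $m$ good arcs satisfy
$$\int_{\Gamma_j}|\nabla\Psi_n|\,ds\le CR^{2\beta-1}.$$
Keep only these indices. For all $r\in[1,2]$ outside a set of measure $CR^{2\beta-1/2}\le1/(4L)$, the circle $|z-q_j|=r$ contains a point where $|\nabla\Psi_n|\le\frac12R^{-1/2}$. By the Hessian bound, that circle contains an arc of length $cR^{-1/2-2\beta}$ lying in
$$Q=\{z:|\nabla\Psi_n(z)|\le R^{-1/2},\ |X_k(z)|\le R^\beta\text{ for }k\le n+1\}.$$
Consider the annuli
$$A_{jl}=\Big\{\frac lL\le|z-q_j|-1\le\frac lL+\frac1{2L}\Big\},\qquad0\le l<L.$$
All $mL$ of them satisfy
$$|Q\cap A_{jl}|\ge R^{-1/2-3\beta}.\tag{13}$$

We bound the probability of (13) for fixed centres. By (9), $z\in Q$ means that $(X_0,\dots,X_{n+1})(z)$ lies in a fixed subset of $\mathbb C^{n+2}$. Integrating first in the last coordinate, we see that its volume is at most
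$$(\pi R^{2\beta})^n\int_{|w|\le R^\beta}\pi\min\Big(R^{2\beta},\frac1{R|w|^2}\Big)\,dA(w)\le CR^{2n\beta-1}\log R .$$

Now choose one point in each $A_{jl}$. Within distance $r$ of one of them lie at most $4Lr$ others with the same $j$, and at most $Lr/2$ with a different $j$. So Lemma 7.1 applies, and Fubini's theorem gives
$$\mathbb E\prod_{j,l}|Q\cap A_{jl}|\le\big(CR^{1/8+2n\beta-1}\log R\big)^{mL}.$$
By Markov's inequality, (13) has probability at most $(CR^{-1/4}\log R)^{mL}\le R^{-mL/5}$. Summing over the centres gives $R^{3m-mL/5}\le\exp(-cR\log^{3/2}R)$. ∎

### 7.3 Proof of Lemma 5.1

For real $u$, let $e_u(z)=e^{uz-u^2/2}$. These functions satisfy
$$\langle e_u,e_{u'}\rangle=e^{-(u-u')^2/2},\qquad|X_k[e_u](z)|=\frac{|z-u|^k}{\sqrt{k!}}e^{-|z-u|^2/2}.$$
A Gaussian integral gives
$$e^{z^2/2-\Lambda}r(z)=\int_{\mathbb R}g(u)e_u(z)\,du,\qquad g(u)=\frac{e^{-\Lambda}}{\sqrt{2\pi}}\sum_jd_je^{\nu_j^2/2+i\nu_ju},$$
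and $|g(u)|\le e^{|u|/R}$. Let $G$ be the part of this integral over $|u|\le4R$. Then $\|G\|^2\le CR$. The discarded part contributes at most $e^{-cR^2}$ to $X_0,\dots,X_{n+1}$ on $\Pi_R$.

Put $L=\sqrt\Lambda$. Let $\mathcal K$ be the symmetric set of entire functions such that
$$|\operatorname{Re}X_k(q)|,\ |\operatorname{Im}X_k(q)|\le2^ke^{-27\Lambda}\qquad(k\ge0,\ q\in L\mathbb Z,\ |q|\le4R).$$
Šidák's inequality [15] states that centred jointly Gaussian real variables satisfy $\mathbb P(|g_i|\le t_i\text{ for all }i)\ge\prod\mathbb P(|g_i|\le t_i)$. For each $q$, the first $O(\Lambda)$ factors are at least $ce^{-27\Lambda}$, and the product of the others is bounded below. There are $O(R/L)$ centres, so
$$\mathbb P(F\in\mathcal K)\ge e^{-CR\Lambda^{3/2}}.$$
By the Cameron–Martin formula and symmetry, $\mathbb P(F-G\in\mathcal K)\ge e^{-\|G\|^2}\mathbb P(F\in\mathcal K)$.

For a function in $\mathcal K$, (1) and the Cauchy–Schwarz inequality give, on each disc $D(q,2L)$,
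$$|X_0|\le\sqrt2\,e^{-27\Lambda}\sum_k\frac{(4L)^k}{\sqrt{k!}}\le2e^{-11\Lambda}.$$
These discs cover the $1$-neighbourhood of $\Pi_R$. So if $F-G\in\mathcal K$, then (4) shows that $X_k[e^\Lambda F-e^{z^2/2}r]=O(R^{-10})$ on $\Pi_R$ for $k\le n+1$. By (2), differentiating $e^{-ixy}X_n$ costs at most a factor $CR$. ∎

### 7.4 Proof of Lemma 5.2

For odd $n$, take $p=1/H'(0)$ and $\delta=0$. Then $V[p]=H(2y)/H'(0)$ and $N=2$.

Let $n\ge2$ be even, and let $\omega$ be the smallest positive zero of $H$. We need two facts:
$$H(j\omega)\ne0\ \text{ for all integers }j\ge2,\tag{14}$$
$$H'(2\omega)\ne0\quad\text{and}\quad\mu:=H(2\omega)/H'(2\omega)\ge\omega.\tag{15}$$

Fact (14) is clear for $n=2$. For even $n\ge4$, $\mathrm{He}_n$ is irreducible over $\mathbb Q$ by Schur's theorem [14]. If (14) failed, $\mathrm{He}_n(s)$ would divide $\mathrm{He}_n(js)$. Multiplication by $j$ would then map the finite set of zeros into itself, which is impossible.

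For (15), recall that $H''=-(n+\frac12-s^2/4)H$. On $[0,\omega]$ put
$$u_-(t)=H(\omega-t)/H(0),\qquad u_+(t)=-H(\omega+t)/H(0).$$
Both vanish at $0$ with the same positive derivative, and $u_->0$ on $(0,\omega]$. Moreover
$$(u_+'u_--u_-'u_+)'=\omega t\,u_+u_- .$$
So $u_+/u_-$ increases from $1$ as long as $u_+>0$, hence on the whole interval. Since $u_-'(\omega)=0$, we get $u_+'(\omega)>0$. The squares of the zeros of $\mathrm{He}_n$ sum to $n(n-1)$, so $\omega^2\le n-1$ and $u_+$ is concave. Thus $\omega u_+'(\omega)\le u_+(\omega)$, which proves (15).

**Construction of $p$.** Parametrize the curve by $z=\vartheta/\lambda+\frac{i\delta}2\sin\vartheta$, and put $f(\vartheta)=p(z)$. By (10), $V[p]$ vanishes on the curve exactly when
$$\mathcal Lf:=\sum_{k=0}^n\frac{\mathrm{He}_n^{(k)}(\delta\sin\vartheta)}{k!}\Big(\frac{-i\lambda}{1+\frac{i\delta\lambda}2\cos\vartheta}\,\frac d{d\vartheta}\Big)^kf=0 .$$
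We regard $\mathcal L$ as a map from $C^n$ to $C^0$, restricted to the real subspaces defined by
$$f(-\vartheta)=-f(\vartheta),\qquad f(\vartheta+\pi)=\overline{f(\vartheta)}.$$
It preserves these conditions, because each symmetry reverses the sign of $\sin\vartheta$ and of the operator in parentheses, and $\mathrm{He}_n$ is even.

At $\delta=0$, $\mathcal L$ multiplies the Fourier mode $i^j\sin j\vartheta$ by $\mathrm{He}_n(j\lambda)$. At $\lambda=\omega$, by (14), the function $f_0=i\sin\vartheta$ spans both the kernel and a complement of the range. Also $\partial_\lambda\mathcal Lf_0=\mathrm{He}_n'(\omega)f_0\ne0$. The implicit function theorem therefore gives a smooth branch of solutions $(\lambda(\delta),f_\delta)$ through $(\omega,f_0)$.

On any fixed horizontal strip, for small $\delta$, the linear equation $\mathcal Lf=0$ is holomorphic and nonsingular, and $\vartheta\mapsto z$ is univalent. So $f_\delta$ defines an odd periodic function $p$, holomorphic near $|y|\le1$ and smooth in $\delta$.

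**The phase of $N$.** By (11), the Fourier series of $p$ gives
$$V[p]=\sum_{j\ge1}c_j(\delta)\big(e^{ij\vartheta}H(2y+j\lambda)-e^{-ij\vartheta}H(2y-j\lambda)\big),\qquad\vartheta=\lambda x,$$
with $c_j(0)=0$ for $j\ge2$. Normalize $p$ so that $c_1=1/(2H'(\omega))$. On the curve $2y=\delta\sin\vartheta$, the terms of order $\delta$ in the equation $V[p]=0$ are
$$\tfrac12\sin2\vartheta+i\lambda'(0)\sin\vartheta+\sum_{j\ge2}2ic_j'(0)H(j\omega)\sin j\vartheta=0 .$$
Hence $\lambda'(0)=0$, $c_2'(0)=i/(4H(2\omega))$, and $c_j'(0)=0$ for $j\ge3$. Since $H''(\omega)=0$, on the curve we have
$$\tfrac12\partial_yV[p]=\cos\vartheta+\frac{i\delta}{2\mu}\cos2\vartheta+O(\delta^2).$$
Also $2\int_0^x\eta=(\delta/\lambda)(1-\cos\vartheta)$. Therefore
$$\tfrac12e^{-i\delta/\lambda}N=\cos\vartheta-\frac{i\delta}{2\omega}\Big(1+\big(1-\tfrac\omega\mu\big)\cos2\vartheta\Big)+O(\delta^2).$$
By (15), the imaginary part is negative for all $\vartheta$ when $\delta>0$ is small. Fix such a $\delta$ and multiply $p$ by $ie^{-i\delta/\lambda}$. ∎

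### 7.5 Proof of Proposition 5.1

Take $p,\eta,N$ from Lemma 5.2. By periodicity, $|\arg N|\le\frac\pi2-3\theta$ for some $\theta>0$. Put $\chi(z)=\cosh(\kappa z/R)$, where $\kappa\in(0,1)$ is a small constant fixed below, before $R$ is taken large.

**The event.** For odd $n$, apply Lemma 5.1 to $r=\chi p$ with $\Lambda=\log R$. For even $n$, first truncate the Fourier series of $p$ at index $C\log R$. This changes $p$ and its first $n+1$ derivatives by $O(R^{-9})$ on $|y|\le\frac12$, and Lemma 5.1 then applies with $\Lambda=C\log^2R$. In both cases, with the stated probability,
$$\|V-V[\chi p]\|_{C^1(\Pi_R)}=O(R^{-9}).$$
We work on this event.

**The channel.** Put
$$v=y-\eta(x),\qquad M(x)=\partial_yV[p](x,\eta(x)),\qquad Z=\frac V{\chi M},$$
and let $\mathcal T=\{|x|\le3R,\ |v|\le1/R\}$. Leibniz's rule in (10) gives
$$V[\chi p]=\chi V[p]-\chi'e^{-y^2}\bar\partial\big(e^{y^2}V[p]\big)+O(R^{-2})$$
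in $C^1(\Pi_R)$. On the curve, $V[p]=0$ and $\bar\partial V[p]=\frac12(i-\eta')M$. Hence, on $\mathcal T$,
$$Z=v+(\eta'-i)\,w(x)+O(R^{-2}),\qquad\partial_yZ=1+O(R^{-1}),\tag{16}$$
where $w(x)=\frac\kappa{2R}\tanh\frac{\kappa x}R$. Note that $|w|\le2\kappa^2/R$, and that $\arg\chi$ and $\partial_y\arg\chi$ are $O(1/R)$.

Let $\mathcal W$ be the part of $\mathcal T$ where $Z\ne0$ and $-\pi+\theta\le\arg Z\le-\theta$. There $|Z|\le|\operatorname{Im}Z|/\sin\theta$. By (12) and (16), on $\mathcal W$,
$$|Z|+|v|\le\frac{C\kappa^2}R,\qquad\frac c{|Z|}\le\dot x\le\frac2{|Z|},\tag{17}$$
with $c,C$ independent of $\kappa$. The function
$$\Theta=\arg Z+\arg N+\arg\chi$$
is a determination of $\arg V+2\int_0^x\eta$. So (12) gives $\dot x=\partial_y\Theta$, and $d\Theta=-2v\,dx$ along lines.

**The lines in the channel come from one zero.** On the end $x=3R$ of $\mathcal T$ we have $\operatorname{Im}Z<0$. For small $\kappa$, $\arg Z$ passes there from below $-\pi+\theta$ to above $-\theta$. This end therefore contains a segment $I\subset\mathcal W$ on which $\Theta$ increases from $-\frac\pi2-\theta$ to $-\frac\pi2+\theta$.

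Follow $\dot z=-E_n$ from a point of $I$. While the solution is in $\mathcal W$, $x$ decreases at speed at least $cR$, and $\Theta$ changes by at most $C\kappa^2$ in total. Fix $\kappa$ so that this is less than $\theta/2$ and (17) gives $|v|<1/R$. Then $\arg Z$ stays strictly between $-\pi+\theta$ and $-\theta$, and the solution cannot leave through the sides of $\mathcal W$. Nor can it reach $x=-3R$, where $\operatorname{Im}Z>0$.

It therefore ends at a zero $a\in\mathcal T$, which is positive. By (16), $w(\operatorname{Re}a)=O(R^{-2})$, so $\operatorname{Re}a=O(1)$.

On the vertical section of $\mathcal T$ through any zero $a'\in\mathcal T$, (16) gives $Z=(y-\operatorname{Im}a')(1+O(1/R))$. That section contains no other zero and misses $\mathcal W$, so our solutions cannot cross it. Thus $a$ is the rightmost zero in $\mathcal T$, and it is the same for all starting points in $I$.

**The area.** For $2R\le x\le3R$ we have $|Z|\ge|\operatorname{Im}Z|\ge c\kappa^2/R$. By (17), each solution spends time at least $c\kappa^2$ in this range. Parametrize the swept region by the starting height $y$ and the time $t$. The Jacobian is $e^{2t}\partial_y\Theta(3R,y)$, and $\int_I\partial_y\Theta\,dy=2\theta$. So this region has area at least $\varepsilon_n:=c\theta\kappa^2$. It lies in $B(a)$, at distance greater than $R$ from $a$. ∎

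### 7.6 Proof of Proposition 5.2

Let $\omega$ and $\mu$ be as in Appendix 7.4, and let $A$ be a large constant. Define
$$W_j(x,s)=e^{ij\omega x}H(s+j\omega)-e^{-ij\omega x}H(s-j\omega),$$
$$W=\frac{W_1}{2H'(\omega)}+\frac1R\Big(\frac{A\,H(s)}{H(0)}+\frac{W_2}{2iH'(2\omega)}\Big).$$
Since $H$ is even and $H(\omega)=H''(\omega)=0$,
$$W=s\cos\omega x+O(s^3)+\frac1R\big(A+\mu\sin2\omega x-is\cos2\omega x+O(s^2)\big).$$

By (11), the function $e^{2Ax/R^2}W(x,2y-2iA/R^2)$ equals $V[r]$ for a sum $r$ of five tones. Their frequencies are $j\omega-2iA/R^2$ with $|j|\le2$, and their coefficients are bounded. Apply Lemma 5.1 with $\Lambda=\log R$, and work on the resulting event.

Put $\sigma=2Ry$ and $\Sigma=\{0\le x\le3R,\ |\sigma|\le2\omega+1\}$. On $\Sigma$,
$$Re^{-2Ax/R^2}V=U_0+\frac iRU_1+O(R^{-2}),$$
with the same error for first derivatives in $(x,\sigma)$, where
$$U_0=A+\sigma\cos\omega x+\mu\sin2\omega x,\qquad U_1=-2A\cos\omega x-\sigma\cos2\omega x .$$
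For large $A$ we have $U_0\ge A/2$, and (12) becomes
$$\dot x=2\partial_\sigma\frac{U_1}{U_0}+O(R^{-1}),\qquad\dot\sigma=-2\sigma-2\partial_x\frac{U_1}{U_0}+O(R^{-1}).$$
Direct differentiation gives
$$\partial_\sigma\frac{U_1}{U_0}=\frac{A-\mu\sin2\omega x\cos2\omega x}{U_0^2},\qquad\partial_x\frac{U_1}{U_0}=2\omega\sin\omega x+O(A^{-1}).$$
Fix $A$ large, then take $R$ large. We obtain $c\le\dot x\le C$ on $\Sigma$, and the field points inwards on the two horizontal sides. So every solution starting on the left side crosses $\Sigma$ in time at most $CR$.

All points of such a solution have the same zero $a_z$, except for the solutions contained in the null set $\mathcal N$. The two pieces of the solution over $0\le x\le1$ and $3R-1\le x\le3R$ are more than $2R$ apart. One of them is therefore at distance greater than $R$ from that zero, and it lasts for a time at least $c$.

The left side has length of order $1/R$. In the coordinates given by starting height and time, the area element is at least $ce^{-2t}\ge e^{-CR}$. Hence $\{z\in\Sigma:|z-a_z|>R\}$ has area at least $e^{-CR}$. ∎
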